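\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}

\title{Optimal Voluntary Voting in Large Electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a large electorate can make a binary decision when
voting is costly, voluntary and unsubsidized. All citizens have the same voting
cost $c$, groups of citizens have Poisson size, and the share of supporters of
an alternative is unknown, with a positive Lipschitz density on an interior
interval around one half. For small $c$, we find the order of the least
per-capita welfare loss over all multi-round procedures that give each citizen
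at most one turn, and over all their type-symmetric equilibria. It is $c$ if
ballots are cast simultaneously, $c^{3/2}$ up to logarithmic factors if interim
results must be published, and $c^2$ if they may be withheld. The last order is
attained, in a strict equilibrium, by a sealed variant of Assessment Voting.
This variant uses the simple majority rule, lets every citizen vote, and does
not depend on the prior.
\end{abstract}

\section{Introduction}

How close can a society come to the decision its majority wants if nobody is
paid or forced to vote? A citizen who bears a cost of voting turns out only if
she is sufficiently likely to change the outcome \citep{PR,Borgers}. This limits
the number of ballots, and hence the information on which the decision rests.

\citet{GMT17,GMT21} propose \textit{Assessment Voting} (AV) as a remedy. A
random group votes first and is reimbursed for doing so. Its result is
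published, and then everybody else may vote. If the group is large enough, the
majority alternative is very likely to gain a lead that deters all further
turnout. AV thus combines three instruments: a subsidy, a sequence of rounds,
and the publication of interim results. Its authors show that it improves on
the two standard one-round procedures. This leaves open what the best procedure
achieves, and which of the three instruments it needs.

The purpose of this paper is to answer both questions when voting costs are
small. We show that no unsubsidized procedure improves by more than a constant
factor on the following one, which we call \textit{Sealed Assessment Voting}
(SAV):
\begin{enumerate}
\item A small random group is invited to vote. The count is kept sealed.
\item As long as the count is close and a cap has not been reached, the number
of invitations is doubled. Nobody is told how many were invited before her.
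\item All remaining citizens may vote, without being told the count.
\item The alternative with more votes wins, and a fair coin breaks ties.
\end{enumerate}

We work in the Poisson costly-voting model used for AV, with two changes. First,
the popularity of the alternatives is unknown to everybody and has a smooth
prior. If it were known, the best procedure would simply impose the more popular
alternative. Second, every group has Poisson size, including the first one. A
procedure may use any number of rounds, any disclosure policy and any decision
rule, but gives each citizen at most one turn. We measure the per-capita loss
from choosing the minority alternative, and we evaluate a procedure at its best
type-symmetric equilibrium. Table~\ref{tab} gives the results.

\begin{table}[h]
\centering
\begin{tabular}{l|l}
\hline
Unsubsidized procedures & Order of the least loss\\ \hline
Simultaneous voting & $c$\\
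Any number of rounds, interim results published & $c^{3/2}$, up to logarithms\\
Any number of rounds, any disclosure policy & $c^2$, attained by SAV\\ \hline
\end{tabular}
\caption{The least loss in a large electorate as the voting cost $c$ tends to
zero.}\label{tab}
\end{table}

The logic is as follows. An accurate procedure has only a bounded amount of
influence to hand out, and every ballot must be paid for with influence $c$.
Expected turnout is therefore at most of order $1/c$. Simultaneous voting spends
these ballots whether or not they are needed. SAV saves them for the rare close
contests. Its voters turn out because most invitations are issued in close
contests, so that an invitation is itself evidence that one's vote may matter.
Publication destroys this pooling. Citizens who know that they vote early, or
that the contest is nearly settled, must then be given influence by distorting
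the decision. Hence sequencing is valuable, while publication is costly. As for
the subsidy, a group of predetermined size needs a budget of order $1/c$ to
match the accuracy that SAV obtains with no budget.

The closest work on optimal procedures is by \citet{BBM}. For independent and
equally likely types, they show that a first-best sequential procedure is
incentive compatible, and they give counterexamples for types that are not
equally likely. \citet{GT} study optimal one-round rules. In our setting types
are correlated, and participation constraints determine the loss. The device of
hiding a voter's position is taken from \citet{GS}, who study costly information
acquisition with common interests. In such committees it can also pay to distort
the decision in order to provide incentives \citep{GY}.\footnote{\citet{Vorobyev}
compares three disclosure rules for a given sequential election and finds that
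disclosing the count is best for voters. We optimize over the whole procedure.
\citet{BGV} derive optimal stopping rules for an unknown majority when votes
arrive exogenously.} The statistical gain from a stopping rule like that of SAV
is classical \citep{Chernoff,Lai}. Our contribution consists of the bounds that
hold for all procedures, the equilibria that attain them, and the resulting
price of publication.\footnote{The turnout bound builds on known ideas. Pivot
probabilities under a smooth prior are inversely proportional to turnout
\citep{CR}, and few players can be influential in any mechanism \citep{AS}. Our
proof uses a Poisson form of the Margulis--Russo formula \citep{Russo}, together
with a Cauchy--Schwarz argument of the kind used for decision trees by
\citet{OS}.}

Section~\ref{S:model} presents the model. Section~\ref{S:analysis} derives the
three orders, and Section~\ref{S:welfare} turns them into a welfare ranking.
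Section~\ref{S:ext} adds subsidies, and Section~\ref{S:concl} concludes. The
proof for published interim results is in Appendix~B, and all other proofs are
in Appendix~A.

\section{Model}\label{S:model}

\subsection{Set-up}

A society chooses between $A$ and $B$. A citizen of type $t\in\{A,B\}$ obtains
$1$ if $t$ is chosen and $0$ otherwise. Casting a ballot costs her
$c\in(0,1/2)$. Types are private. Their probabilities are
\[
p_A=\frac{1+\delta}{2},\qquad p_B=\frac{1-\delta}{2},
\]
where nobody observes the \textit{margin} $\delta$. The margin is drawn from a
commonly known density $f$ on a compact interval $I\subset(-1,1)$ that contains
$0$ in its interior. We assume that $f$ is Lipschitz and strictly positive on
$I$. It need not be symmetric. Given $\delta$, the numbers of citizens of the two
types are independent Poisson variables with means $np_A$ and $np_B$. We write
$P_\delta$ and $\E_\delta$ when conditioning on $\delta$.

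\subsection{Voting procedures}

A \textit{procedure} is a commonly known plan with a bounded number of rounds.
The bound is arbitrary. In round $k$, the authority calls a fresh random group of
expected size $x_k$, with $\sum_kx_k\le n$, and sends it a message $m_k$. Given
$\delta$ and the past, the group contains independent Poisson numbers of the two
types, with means $x_kp_A$ and $x_kp_B$. Each member votes for $A$, votes for
$B$, or abstains, and is never called again. The authority observes the two vote
counts.

The authority may also use lotteries with finitely many outcomes. Its
\textit{record} is the list of lottery results, sizes and counts so far. Sizes,
messages, the time of stopping and the final decision are arbitrary functions of
the record. A message $m$ may carry a payment $s(m)\ge0$ for casting a ballot.
A procedure is
\begin{itemize}
\item \textit{unsubsidized} if all payments are zero,
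\item \textit{simultaneous} if the number of rounds, the sizes and the messages
do not depend on any count,
\item \textit{transparent} if each message is the entire record to date,
including the size of the current round.
\end{itemize}
An ordinary election is simultaneous, with or without a quorum or a qualified
majority. AV, with a first group of Poisson size, is transparent and subsidized.

\subsection{Equilibrium concept and information}

A citizen knows only her type and her message.\footnote{In particular, she
cannot infer her round from the time at which she is called.} A type-symmetric
strategy gives the probability $\alpha(b\mid t,m)$ that type $t$ casts ballot
$b\in\{A,B\}$ after message $m$. We do not impose sincere voting. Let $Y=1$ if
$A$ is chosen and $Y=0$ otherwise. Let $Y^{k,b}$ be the outcome if one ballot $b$
is added in round $k$ and play then continues according to $\alpha$. As usual in
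Poisson games \citep{Myerson}, a citizen regards herself as an addition to her
group, and she weights each contingency by the expected number of citizens in her
situation. Her gain from ballot $b$ is therefore
\begin{equation}\label{gain}
G(b\mid t,m)=\pm\frac{\E\big[p_t\sum_kx_k\1\{m_k=m\}(Y^{k,b}-Y)\big]}
{\E\big[p_t\sum_kx_k\1\{m_k=m\}\big]},
\end{equation}
with the plus sign for $t=A$. Relative to abstention, ballot $b$ yields
$G(b\mid t,m)+s(m)-c$. The strategy is an \textit{equilibrium} if it uses only
optimal actions after every message that has positive probability. In the
equilibria that we construct, no deviation by one citizen leads to any other
message.

Let $J_\theta=\1\{\delta>\theta\}$, so that $J_0$ is the efficient decision. The
\textit{loss} is
\[
R=\E\big[|\delta|\,\1\{Y\ne J_0\}\big]=\E[\delta(J_0-Y)].
\]
We let $T$ denote the expected number of ballots and $S$ the expected total
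payment.

Throughout, $L=\ln(1/c)$. We write $a\lesssim b$ if $a\le Cb$, and $a\preceq b$
if $a\le L^Cb$, where $C$ denotes a positive constant that depends only on $f$.
We write $a\asymp b$ if $a\lesssim b\lesssim a$. ``Small $c$'' means that $c$ is
below a threshold that depends only on $f$.

\section{Analysis of Voluntary Procedures}\label{S:analysis}

We first derive two bounds that hold for every procedure. We then consider
sealed, simultaneous and transparent voting in turn.

\subsection{Limits on turnout and accuracy}

\begin{proposition}\label{P:turnout}
There is a constant $\Phi$, depending only on $f$, such that in every equilibrium
of every procedure,
\[
T\le\frac{2(\Phi+S)}{c}+\frac{R}{c^2}.
\]
\end{proposition}

Thus neither timing nor disclosure can raise unsubsidized turnout above order
$1/c$, except at the price of worse decisions. The second bound is statistical.

\begin{proposition}\label{P:stat}
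For every procedure and every strategy, $R\gtrsim(1+T)^{-2}$. If the procedure is
simultaneous, then $R\gtrsim(1+T)^{-1}$.
\end{proposition}

\subsection{Sealed Assessment Voting}

Let $K$ be the largest integer with $2^K\le(300c)^{-2}$, and let
$N=2^K$.\footnote{We have made no attempt to optimize constants.} SAV has
invitation rounds $k=0,\dots,K$. Round $0$ has size $1$ and round $k\ge1$ has
size $2^{k-1}$, so that the total size up to round $k$ is $2^k$. All these rounds
carry the same message, ``invited''. Let $D_k$ be the cumulative lead of $A$
after round $k$. Invitations stop after round $k<K$ if
\[
|D_k|\ge(K-k+5)\,2^{k/2},
\]
and after round $K$ in any case. All remaining citizens then form a last group,
with the message ``not invited''. The simple majority of all ballots decides,
with fair tie-breaking. Note that the description does not involve $f$.

\begin{theorem}\label{T:sealed}
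Let $c$ be small.
\begin{enumerate}
\item[(i)] For every $n$, every equilibrium of every unsubsidized procedure has
$R\gtrsim c^2$.
\item[(ii)] If $n\ge c^{-2}$, SAV has a strict equilibrium in which invited
citizens vote sincerely and all others abstain. In it, $R\lesssim c^2$ and
$T\lesssim1/c$.
\end{enumerate}
\end{theorem}

The invitations bind nobody. Both groups follow them because they hold different
beliefs. An invited citizen is decisive with probability above $c$, and a citizen
who is not invited with probability at most of order $c^2$.

\subsection{Simultaneous voting}

The next result shows what one round can do. We state it for an arbitrary belief
and an arbitrary target $\theta$, because it also serves as the last step of our
transparent procedure. We call this step the \textit{closing round} for $\theta$.

\begin{proposition}\label{P:closing}
Fix any common belief about $\delta\in I$ and any $\theta\in I$, and let
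$q=\min\{P(\delta\le\theta),P(\delta>\theta)\}$. There is an unsubsidized
procedure with at most one round, of size $\lesssim c^{-2}$, and an equilibrium
in which
\[
\E[Y]=\E[J_\theta]\qquad\text{and}\qquad
\E[\delta(J_\theta-Y)]\le\min\{2c,4q\}.
\]
\end{proposition}

The procedure chooses $A$ with the posterior probability that $\delta>\theta$,
a randomization that goes back to \citet{Thompson}. Under this rule, a voter's
influence turns out to be proportional to the loss.

\begin{corollary}\label{C:sim}
Let $c$ be small. Every equilibrium of every unsubsidized simultaneous procedure
has $R\gtrsim c$. If $n\ge Cc^{-2}$, some such procedure has an equilibrium with
$R\le2c$.
\end{corollary}

\subsection{Published interim results}

\begin{theorem}\label{T:public}
There is a constant $C$, depending only on $f$, such that the following holds for
small $c$.
\begin{enumerate}
\item[(i)] For every $n$, every equilibrium of every unsubsidized transparent
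procedure has $R\ge c^{3/2}L^{-C}$.
\item[(ii)] If $n\ge Cc^{-2}$, some unsubsidized transparent procedure has an
equilibrium with $R\le c^{3/2}L^{C}$.
\end{enumerate}
\end{theorem}

To see where the exponent comes from, ignore logarithms and let $r_0$ be the loss
from the best immediate decision, given the public record. A small $r_0$ leaves
little influence for later voters. We show that the loss from any continuation is
then at least $\min\{r_0,c^2/r_0\}$. To do better than $c^{3/2}$, a procedure must
therefore jump over the range $c^{3/2}\le r_0\le c^{1/2}$ in one round. If this
round is large, its many voters need so much influence that the decision is
distorted. If it is small, the jump too often falls short and ends near $r_0=c$,
where a loss of order $c$ is unavoidable. One of the two effects always costs
$c^{3/2}$.

The procedure in part~(ii) approaches the critical range in short rounds, tries to
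cross it in one long round, and ends with a closing round. Unlike SAV, it depends
on the prior and does not use the majority rule.

\section{Welfare Analysis}\label{S:welfare}

Let $W$ be expected total utility, net of voting costs and divided by $n$.
Payments are transfers and are not counted. The number of citizens of type $t$
differs from $np_t$ by at most $\sqrt n$ in expectation. Hence, uniformly over
procedures and strategies,
\begin{equation}\label{welfare}
W=\E[\max\{p_A,p_B\}]-R-\frac{cT}{n}+O(n^{-1/2}).
\end{equation}
By Proposition~\ref{P:turnout}, the last two terms vanish as $n$ grows, uniformly
over unsubsidized equilibria. So $R$ is the per-capita welfare loss in a large
electorate.

\begin{theorem}\label{T:welfare}
Let $c$ be small and $n\ge c^{-4}$. The equilibrium of SAV in
Theorem~\ref{T:sealed} yields higher welfare than compulsory voting, and than
every equilibrium of every unsubsidized procedure that is simultaneous or
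transparent.
\end{theorem}

\section{Extensions}\label{S:ext}

AV relies on a subsidy, so it is natural to ask what a given budget can buy.

\begin{proposition}\label{P:subsidy}
Let $c$ be small, $\bar S\ge0$ and $n\ge C(1+\bar S)^2c^{-2}$. Over all procedures
and equilibria with $S\le\bar S$, the infimum of $R$ is
$\asymp c^2/(1+\bar S)^2$. Over simultaneous procedures, it is
$\asymp c/(1+\bar S)$.
\end{proposition}

Two conclusions follow. First, for fixed $c$, the loss can be driven to zero only
by an unbounded budget. In this sense, the subsidy in AV cannot be replaced by any
scheme of timing and disclosure. Second, leaving the decision to one group of
predetermined size, as AV does when its second round stays empty, uses the budget
poorly. It takes a budget of order $1/c$ to reach the loss that SAV has at
$\bar S=0$.

\section{Conclusion}\label{S:concl}

We have found the order of the least loss under voluntary costly voting, with and
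without the publication of interim results. The best order requires no departure
from the simple majority rule or from the right of all citizens to vote.
Non-binding invitations and a sealed count suffice, and no unsubsidized procedure
that publishes its record can match them.

Our analysis has limits. The lower bounds cover all type-symmetric equilibria,
but we do not claim that the equilibria attaining them are unique. The lower
bounds also rely on Poisson group sizes. They do not cover an authority that can
detect and punish a single abstention. Finally, we have not determined the sharp
constants, or the power of the logarithm in Theorem~\ref{T:public}.

\appendix
\section*{Appendix A}

Here we prove all results except Theorem~\ref{T:public}. Fix $\delta_0>0$ with
$[-2\delta_0,2\delta_0]\subset I$, and note that $p_A,p_B\asymp1$ on $I$. We use
three groups of standard facts.

First, if $V$ is Poisson with mean $\mu$ and $g$ is bounded, then
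\begin{equation}\label{poisson}
\E[(V-\mu)g(V)]=\mu\,\E[g(V+1)-g(V)]=\mu\,\frac{d}{d\mu}\E[g(V)].
\end{equation}

Second, the Kullback--Leibler divergence between Poisson laws with means $\mu$ and
$\mu'$ is at most $(\mu-\mu')^2/\mu'$. Let $T(\delta)$ be expected turnout given
$\delta$. By the chain rule, the laws of play under two margins satisfy
\begin{equation}\label{kl}
\mathrm{KL}(P_\delta\|P_{\delta'})\lesssim(\delta-\delta')^2\,T(\delta),
\end{equation}
even if the types of those who vote are observed. For any laws $P,Q$ and any event
$F$, the inequalities of Pinsker and of Bretagnolle and Huber state that
$|P(F)-Q(F)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$ and
$P(F)+Q(F^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ \citep[Chapter~2]{Tsybakov}.

Third, let $D$ be the lead of $A$ in a group of size $x$ whose members all vote
sincerely. Since $e^u-1-u\le u^2$ for $|u|\le1$, we have
$\E_\delta[e^{\pm(D-\delta x)/\sqrt x}]\le e$ for $x\ge1$. Hence
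\begin{equation}\label{tail}
P_\delta\big(\pm(D-\delta x)\ge z\sqrt x\big)\le e^{1-z}
\qquad(x\ge1,\ z\in\mathbb R).
\end{equation}
By the local limit theorem, as $x\to\infty$, uniformly in $d\in\mathbb Z$ and
$\delta\in I$,
\begin{equation}\label{llt}
\sqrt{2\pi x}\,P_\delta(D=d)=e^{-(d-\delta x)^2/(2x)}+o(1).
\end{equation}

Next, let $\mu_k$ be the expected turnout in round $k$, given $\delta$ and the
record at the start of the round. Let $Z^t_k$ be the number of type-$t$ citizens
who vote in round $k$, minus its expectation under the same conditioning. Given
$\delta$, these are martingale differences.

\begin{lemma}\label{L:ic}
In every equilibrium, for every bounded function $\omega\ge0$ of the message,
\[
\E\Big[Y\sum_k\omega(m_k)(Z^A_k-Z^B_k)\Big]\ge
\E\Big[\sum_k\omega(m_k)\big(c-s(m_k)\big)\mu_k\Big].
\]
\end{lemma}

\begin{proof}
The number $V$ of type-$t$ citizens who cast $b$ in round $k$ is conditionally
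Poisson with mean $\mu=x_kp_t\alpha(b\mid t,m_k)$. By \eqref{poisson},
$\E[\omega(m_k)Y(V-\mu)]=\E[\omega(m_k)\mu(Y^{k,b}-Y)]$. If
$\alpha(b\mid t,m)>0$, then $G(b\mid t,m)\ge c-s(m)$. Multiply this inequality by
$\omega(m)\alpha(b\mid t,m)$ and by the denominator in \eqref{gain}, and sum over
$b$, $t$ and $m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:turnout}]
Let $Z^t=\sum_kZ^t_k$ and $u(\delta)=\E_\delta[Y]$. Differentiating the
likelihood of the play gives
$u'(\delta)=\E_\delta[Y(Z^A/(2p_A)-Z^B/(2p_B))]$. Multiplying by
$4p_Ap_B=1-\delta^2$ and rearranging,
\[
\E_\delta[Y(Z^A-Z^B)]=(1-\delta^2)u'(\delta)+\delta\,\E_\delta[Y(Z^A+Z^B)].
\]
We integrate against $f$. Since $0\le u\le1$ and $f$ is Lipschitz, integration by
parts bounds the first term by a constant $\Phi$. In the second term we may
replace $Y$ by $Y-J_0$, because $\E_\delta[Z^A+Z^B]=0$. We have
$\E[\delta^2(Y-J_0)^2]\le R$ and $\E[(Z^A+Z^B)^2]=T$, so this term is at most
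$\sqrt{RT}$. Lemma~\ref{L:ic} with $\omega=1$ now yields
\[
cT-S\le\Phi+\sqrt{RT}\le\Phi+\frac{cT}{2}+\frac{R}{2c}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:stat}]
Let $0<w\le\delta_0$, and let $\bar T$ be the average of $T(\delta)$ over
$[w/2,w]$. For $\delta$ in this interval, \eqref{kl} and the Bretagnolle--Huber
inequality give
\[
P_\delta(Y=0)+P_{-\delta}(Y=1)\ge\tfrac12e^{-Cw^2T(\delta)}.
\]
Integrating and using Jensen's inequality, $R\gtrsim w^2e^{-Cw^2\bar T}$. As $f$
is bounded below, $\bar T\lesssim T/w$, and we take $w=\delta_0/(1+T)$. For a
simultaneous procedure, $T(\delta)$ is a non-negative linear combination of $p_A$
and $p_B$. Then $\bar T\lesssim T$, and we take $w=\delta_0/\sqrt{1+T}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:sealed}]
For part (i) we may assume $R\le c$. Then $T\lesssim1/c$ by
Proposition~\ref{P:turnout}, and $R\gtrsim c^2$ by Proposition~\ref{P:stat}.

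For part (ii), let everybody follow the stated strategy. Draw the groups of all
rounds $0,\dots,K$ in advance, so that every $D_k$ is defined. Put $z_k=K-k+5$ for
$k<K$ and $z_K=0$. Note that $N\asymp c^{-2}$.

\textit{Step 1: The loss.} If $\delta>0$, an error requires
$D_k\le-z_k2^{k/2}$ for some $k\le K$, and symmetrically if $\delta<0$. By
\eqref{tail},
\[
R\lesssim\sum_{k\le K}\int|\delta|\,e^{-z_k-|\delta|2^{k/2}}d\delta
\lesssim\sum_{k\le K}e^{-z_k}2^{-k}
\lesssim\frac1N\sum_{j\ge0}(2/e)^j\lesssim c^2.
\]

\textit{Step 2: The number of invitations.} The total size $X$ of the invitation
rounds is at most $1+\sum_{k<K}2^k\1\{|D_k|<z_k2^{k/2}\}$. By \eqref{tail}, the
$k$-th event has probability at most $\min\{1,e^{1+z_k-|\delta|2^{k/2}}\}$ given
$\delta$. The integral of this bound over $\mathbb R$ is $2(z_k+2)2^{-k/2}$, and
its integral against $|\delta|$ is $\lesssim z_k^22^{-k}$. Since
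$p_tf(\delta)\le f(0)/2+C|\delta|$, we obtain, for both types and small $c$,
\begin{equation}\label{denom}
\E[p_tX]\le f(0)\sqrt N\sum_{j\ge1}(j+7)2^{-j/2}+CK^3\le26f(0)\sqrt N,
\end{equation}
because the series is less than $25.2$. In particular, $T=\E[X]\lesssim1/c$.

\textit{Step 3: Invited citizens.} An extra ballot for $A$ in round $k$ raises
$D_j$ by one for all $j\ge k$. The upper stopping boundary is then reached no
later, and the lower one no earlier. So the ballot cannot harm $A$, and likewise
for $B$. Voting insincerely is therefore worse than abstaining. For a sincere
ballot, every round contributes a non-negative amount to \eqref{gain}, and we keep
only round $K$.

Let $|\delta|\le N^{-1/2}$. By \eqref{tail}, invitations stop before round $K$
with probability at most $\sum_{j\ge1}2e^{-j-3}<0.06$. Given $\delta$, this event
is independent of the group of round $K$, which has size $N/2$. Applying
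\eqref{llt} to $D_K$ and to the lead in that group, we get for $d\in\{-1,0,1\}$
\[
P_\delta(\text{round $K$ is held},\ D_K=d)\ge
\frac{e^{-1/2}-0.06\sqrt2-o(1)}{\sqrt{2\pi N}}\ge\frac{0.205}{\sqrt N}.
\]
For each type there are two such values of $d$ at which a sincere ballot gains
$1/2$. Hence the signed numerator of \eqref{gain} is at least
\[
\frac N2\cdot\frac{0.205}{\sqrt N}\cdot\frac2{\sqrt N}
\Big(\frac{f(0)}2-o(1)\Big)\ge\frac{f(0)}{10}.
\]
By \eqref{denom}, the gain is at least $1/(260\sqrt N)>c$.

\textit{Step 4: The other citizens.} Their group has size between $n/2$ and $n$.
An early stop leaves a lead of at least $6$ for one side. So their gain from any
ballot is $\lesssim P(|D_K|\le1)$. By \eqref{poisson},
$\frac{d}{d\delta}P_\delta(D_K>d)\ge\frac N2P_\delta(D_K=d)$, and hence
$\int_IP_\delta(D_K=d)\,d\delta\le2/N$. The gain is thus $\lesssim c^2$, which is
less than $c$.
\end{proof}

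\begin{proof}[Proof of Proposition \ref{P:closing}]
Hold a round of size $x\ge0$ in which type $B$ votes for $B$ and type $A$
abstains. Ballots for $A$ are ignored. After $V$ ballots for $B$, choose $A$ with
probability $y(V)=P(\delta>\theta\mid V)$. Then $\E[Y]=\E[J_\theta]$, and so
\[
r(x):=\E[\delta(J_\theta-Y)]=\E\big[|\delta-\theta|\,\1\{Y\ne J_\theta\}\big]
\le4\,\E[y(V)(1-y(V))]\le4q.
\]
The function $r$ is continuous and equals $\E[\mathrm{Cov}(\delta,J_\theta\mid V)]$.
The estimator $1-2V/x$ of $\delta$ has mean squared error at most $4/x$, so
$r(x)\le x^{-1/2}$ by the Cauchy--Schwarz inequality. If $r(0)\le2c\,\E[p_B]$, hold
no round. Otherwise choose $x\lesssim c^{-2}$ with $r(x)=2c\,\E[p_B]$.

One more ballot multiplies the likelihood by $p_B$. Hence $y$ is non-increasing,
and type $A$ prefers to abstain. For the same reason,
$\E[p_B\,y(V+1)]=\E[p_BJ_\theta]$. The gain of type $B$ from voting for $B$ is
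therefore
\[
\frac{\E[p_B(Y-J_\theta)]}{\E[p_B]}=\frac{r(x)}{2\,\E[p_B]}=c,
\]
so that doing so is optimal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:sim}]
If $R\le c$, then $T\lesssim1/c$ by Proposition~\ref{P:turnout}, and $R\gtrsim c$
by Proposition~\ref{P:stat}. The upper bound is Proposition~\ref{P:closing} with
$\theta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:welfare}]
By \eqref{welfare} and Theorem~\ref{T:sealed}, welfare under SAV is at least
$\E[\max\{p_A,p_B\}]-Cc^2$. Up to $O(c^2)$, the corresponding shortfall is at least
$c$ under compulsory voting, where $T=n$. For the other procedures it is
$\succeq c^{3/2}$, by Corollary~\ref{C:sim} and Theorem~\ref{T:public}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:subsidy}]
For the lower bounds we may assume $R\le c$. Then $T\lesssim(1+\bar S)/c$ by
Proposition~\ref{P:turnout}, and Proposition~\ref{P:stat} applies. For the upper
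bounds, consider the equilibria of Theorem~\ref{T:sealed}(ii) and
Corollary~\ref{C:sim} at a cost $c'\le c$. By Proposition~\ref{P:turnout}, they
satisfy $c'T\le C_1$ for a constant $C_1$. Take $c'=c/(1+\bar S/C_1)$ and pay
$c-c'$ for every ballot. The same strategies form an equilibrium at cost $c$, and
$S=(c-c')T\le\bar S$.
\end{proof}

\section*{Appendix B}

Here we prove Theorem~\ref{T:public}. We first describe public beliefs and then
prove the two bounds. Throughout, $c$ is small and records have positive
probability.

\subsection*{Public beliefs}

Under any strategy, the mean number of ballots of a given kind in a round is
proportional to $1+\beta\delta$ for some $\beta\in[-1,1]$. Hence the posterior
density $\rho$ at a record $h$ is proportional to $f\ell$, where
\[
\ell(\delta)=e^{\lambda\delta}\prod_i(1+\beta_i\delta)
\]
for some real $\lambda$, with one factor for each ballot cast. We put
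$\sigma=\sigma(h)=(1+\sum_i\beta_i^2)^{-1/2}$. Note that
$-(\ln\ell)''\asymp\sigma^{-2}-1$ on $I$. In particular, $\ell$ is log-concave. We
write $a_\pm=\max\{\pm a,0\}$.

\begin{lemma}\label{L:shape}
Let $|\theta|\le\delta_0$ and
$q=\min\{P(\delta\le\theta\mid h),P(\delta>\theta\mid h)\}\ge c^2$. There is a
constant $\kappa>0$, depending only on $f$, such that:
\begin{enumerate}
\item[(a)] $q/\sigma\lesssim\rho(\theta+y)\lesssim Lq/\sigma$ for $|y|\le\sigma/L$;
\item[(b)] $\rho(\theta+y)\le\sigma^{-1}e^{-\kappa y^2/\sigma^2}$ for
$|y|\ge L^2\sigma$;
\item[(c)] both numbers $\E[(\delta-\theta)_\pm\1\{|\delta-\theta|\le\sigma/L\}\mid h]$
are $\succeq q\sigma$, and the smaller of the numbers
$\E[(\delta-\theta)_\pm\mid h]$ is $\preceq q\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, assume $a:=(\ln\ell)'(\theta)\ge0$. Taylor's formula and $f\asymp1$
give, for $\theta+y\in I$ and a suitable $\kappa$,
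\[
\rho(\theta)e^{ay-Cy^2/\sigma^2}\lesssim\rho(\theta+y)\lesssim
\rho(\theta)e^{ay-3\kappa y^2/\sigma^2}.
\]
Integrating the upper bound over $y<0$ gives $q\lesssim\rho(\theta)\sigma$ and
$\E[(\delta-\theta)_-\mid h]\lesssim\rho(\theta)\sigma^2$. Integrating the lower
bound over $[\delta_0\sigma/2,\delta_0\sigma]$ gives
$\rho(\theta)\sigma e^{a\delta_0\sigma/2}\lesssim1$. Since $q\ge c^2$, it follows
that $a\sigma\lesssim L$. Hence $\rho(\theta+y)\asymp\rho(\theta)$ for
$|y|\le\sigma/L$, and so $q\gtrsim\rho(\theta)\sigma/L$. This proves (a) and (c).
For $|y|\ge L^2\sigma$ we have $ay\le\kappa y^2/\sigma^2$, and a second factor
$e^{-\kappa y^2/\sigma^2}$ absorbs $\rho(\theta)\sigma\lesssim L$. This proves (b).
\end{proof}

\begin{lemma}\label{L:trace}
For every continuously differentiable $u$ and every $y\in I$,
\[
\rho(y)\,\big|u(y)-\E[u(\delta)\mid h]\big|\lesssim\E\big[|u'(\delta)|\mid h\big].
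\]
\end{lemma}

\begin{proof}
Let $H(v)$ be the posterior probability that $v$ lies between $y$ and $\delta$.
Then $|u(y)-\E[u(\delta)\mid h]|\le\int_I|u'(v)|H(v)\,dv$. If $v$ lies between $y$
and $z\in I$, log-concavity of $\ell$ gives
$\rho(y)\rho(z)\lesssim\rho(v)\rho(y+z-v)$. Integrating over these $z$ yields
$\rho(y)H(v)\lesssim\rho(v)$.
\end{proof}

\subsection*{The lower bound}

Fix an equilibrium of an unsubsidized transparent procedure. At a record $h$,
define
\[
r_\pm=\E[\delta_\pm\mid h],\qquad r_0=\min\{r_+,r_-\},\qquad
r=\E\big[|\delta|\,\1\{Y\ne J_0\}\mid h\big].
\]
We use Lemma~\ref{L:shape} with $\theta=0$. It applies whenever $r_0\ge c^2$,
because $q\ge r_0$, and it then gives $q\sigma\preceq r_0\preceq q\sigma$. Let
$\nu_k$ be the value of $\mu_k$ at $\delta=0$. It is a function of the message, and
$\nu_k\lesssim\mu_k\le2\nu_k$.

\begin{lemma}\label{L:stuck}
If $r_0\ge c^2$ at $h$, then $r\succeq\min\{r_0,c^2/r_0\}$. If, in addition, a round
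with $\nu\ge\sigma^{-2}$ is about to be held at $h$, then
$r\succeq\min\{r_0,c^2\nu\sigma^2/r_0\}$.
\end{lemma}

\begin{proof}
All probabilities are conditional on $h$. We may assume $r\le r_0$. Let
$\varepsilon=P(Y\ne J_0)$. For every $w>0$ we have
$\varepsilon\le P(|\delta|\le w)+r/w$. Taking $w=(\sigma/L)\sqrt{r/r_0}$ and using
Lemma~\ref{L:shape}(a), we obtain
\begin{equation}\label{eps}
\varepsilon\preceq\sqrt{r\,r_0}/\sigma.
\end{equation}
(If $r=0$, then $\varepsilon=0$.) Let $\bar\nu$ be the sum of the $\nu_k$ over the
remaining rounds. We claim that, for every $M\ge L^{-5}\sigma^{-2}$,
\begin{equation}\label{claim}
P(\bar\nu\ge M)\ge1/4\quad\Longrightarrow\quad r\succeq c^2M\sigma^2/r_0.
\end{equation}

Give a remaining round $k$ the weight $\omega_k=\max\{1,M,\nu_k\}^{-1/2}$ if the
$\nu_j$ of the rounds held since $h$ add up to less than $M$. Give weight zero to all
other rounds, including those at records that do not extend $h$. By transparency,
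the weight is a function of the message. We always have
$\sum_k\omega_k^2\nu_k\le2$. If $\bar\nu\ge M$, we also have
$\sum_k\omega_k\nu_k\ge\min\{M,\sqrt M\}\ge L^{-3}\sqrt M$.

Let $Z=\sum_k\omega_k(Z^A_k-Z^B_k)$. Since $\omega_k\le1$ and $e^u-1-u\le u^2$ for
$|u|\le1$, conditioning round by round gives
$\E_\delta[\exp(\pm Z-\sum_k\omega_k^2\mu_k)]\le1$. Thus
$\E_\delta[e^{\pm Z}]\le e^4$. By Lemma~\ref{L:ic} and $\E[J_0Z]=0$,
\[
cL^{-3}\sqrt M\lesssim\E[(Y-J_0)Z]\le11L\varepsilon+\E\big[|Z|\,\1\{|Z|>11L\}\big]
\le11L\varepsilon+c^{10}.
\]
As $M\ge L^{-5}$, the last term is negligible. So $c\sqrt M\preceq\varepsilon$, and
\eqref{claim} follows from \eqref{eps}.

Taking $M=\nu$ proves the second assertion. For the first, take
$M=L^{-5}\sigma^{-2}$. By \eqref{claim}, we may assume $P(\bar\nu<M)>3/4$. Then for
some $i\in\{0,1\}$, the event $F=\{\bar\nu<M,\ Y=i\}$ has probability at least $3/8$.
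This event is determined by the play truncated before any round that would bring the
sum of the $\nu_k$ to $M$ or more. The truncated play has expected turnout at most
$2M$ under every margin. By \eqref{kl} and Pinsker's inequality, $P_\delta(F)$ varies
by $O(L^{-1/2})$ over the margins with $|\delta|\le L^2\sigma$. These margins have
probability $1-o(1)$ by Lemma~\ref{L:shape}(b). Hence $P_\delta(F)\ge1/4$ for all of
them. On one side of zero, $F$ is an error, so Lemma~\ref{L:shape}(c) gives
$r\succeq r_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:public}(i)]
Let $\tau$ be the first record at which one of the following occurs:
$r_0\le\sqrt c$; a round with $\nu\sigma^2\ge r_0/\sqrt c$ is about to be held; voting
ends. We have $R=\E[r(\tau)]$.

If $r_0(\tau)>c$, then $r(\tau)\succeq c^{3/2}$. Indeed, for $r_0\le\sqrt c$ this is
the first assertion of Lemma~\ref{L:stuck}. For $r_0>\sqrt c$, either the second
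assertion applies, or voting has ended and $r\ge r_0$. We are therefore done unless
$P(r_0(\tau)\le c)\ge1/2$. By symmetry, we may assume
\begin{equation}\label{jump}
P(r_-(\tau)\le c)\ge1/4.
\end{equation}

Consider a round that starts at a record $h$ before $\tau$, so that $r_0>\sqrt c$ and
$\nu\sigma^2<r_0/\sqrt c$. Let $U$ be the set of possible pairs of counts after which
$r_-\le c$. Let $\partial U$ be the set of possible pairs whose membership in $U$
changes when some ballot is added, of a kind that is cast with positive probability.
One ballot multiplies $\ell$ by $1+\beta\delta\asymp1$. So there is a constant
$\Gamma$ such that $c/\Gamma\le r_-\le\Gamma c$ after every pair in $\partial U$.

Let $u(\delta)=P_\delta(U\mid h)$. By \eqref{poisson},
$|u'(\delta)|\le\nu P_\delta(\partial U\mid h)$. Multiply the inequality of
Lemma~\ref{L:trace} by $|y|$ and integrate over $[-\sigma/L,0]$. This gives
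\[
\E[\delta_-\1\{\delta\ge-\sigma/L\}\mid h]\,P(U\mid h)-\E[\delta_-u(\delta)\mid h]
\lesssim\nu\sigma^2P(\partial U\mid h).
\]
The first expectation is $\succeq r_0>\sqrt c$ by Lemma~\ref{L:shape}(c). The second
equals $\E[\delta_-\1_U\mid h]$, which is at most $cP(U\mid h)$ by the definition of
$U$. Hence $r_0P(U\mid h)\preceq\nu\sigma^2P(\partial U\mid h)$, and so
\[
P(\partial U\mid h)\succeq\sqrt c\,P(U\mid h).
\]
Counts in $U$ or $\partial U$ lead to $\tau$ at once. Moreover, $r_0>\sqrt c$
initially, and beliefs change only when counts are recorded. Summing over $h$ and
using \eqref{jump}, we find that $c/\Gamma\le r_-(\tau)\le\Gamma c$ with probability
$\succeq\sqrt c$.

If also $r_+(\tau)\le c$, then $|\delta|\le2(\Gamma+1)c$ has posterior probability at
least $1/2$. Since $f$ is bounded, this case has probability $\lesssim c$. Therefore
$r_0(\tau)\asymp c$ with probability $\succeq\sqrt c$. At such records
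$r(\tau)\succeq c$ by Lemma~\ref{L:stuck}, and thus $R\succeq c^{3/2}$.
\end{proof}

\subsection*{The upper bound}

\begin{proof}[Proof of Theorem \ref{T:public}(ii)]
\textit{Step 1: The procedure.} The authority maintains a target $\theta$, which is
a function of the record and is initially $0$. Before the closing round, all citizens
who are called vote sincerely. Thus $\sigma^{-2}$ is one plus the number of ballots so
far. With $q$ defined for the current target as in Lemma~\ref{L:shape}, the authority
acts as follows at a record $h$.
\begin{itemize}
\item If $q\sigma<cL^8$, or the previous round was long, or $\lceil L^6\rceil$ rounds
have been held, it ends with the closing round for $\theta$
(Proposition~\ref{P:closing}).
\item Otherwise, if $q\ge\sqrt c$, it holds a \textit{short} round of size
$x=L^{-4}\sigma^{-2}$.
\item Otherwise, it holds a \textit{long} round of size $x=L^6\sigma^{-2}$.
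\end{itemize}
After a short or long round, with lead $D$ for $A$ in that round, the target becomes
\[
\theta'=\theta+w\big(\gamma-\1\{D>\theta x\}\big),\qquad w=cL^5/q.
\]
Here $\gamma\in[0,1]$ is chosen at $h$ so that
\begin{equation}\label{mart}
\E[J_{\theta'}\mid h]=\E[J_\theta\mid h].
\end{equation}
Such a $\gamma$ exists by continuity, since $\theta'\le\theta$ for $\gamma=0$ and
$\theta'\ge\theta$ for $\gamma=1$.

In these rounds $q\sigma\ge cL^8$, so that $w\le\sigma/L^3\le x^{-1/2}$. In a short
round, $w\le\sqrt cL^5$. Hence $|\theta|\le2\sqrt cL^{11}$ until a long round has been
held, and $|\theta|\le\delta_0$ always. So Lemma~\ref{L:shape} applies at the start of
every short or long round. Since $\sigma\ge cL^8$ there, the sizes of all rounds add up
to $\lesssim c^{-2}$.

\textit{Step 2: Equilibrium.} The closing round is covered by
Proposition~\ref{P:closing}. By that proposition, \eqref{mart} and backward induction,
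$\E[Y\mid h]=\E[J_\theta\mid h]$ at every record up to the start of the closing round.
For non-decreasing $g$ we have $(g(\delta)-g(\theta))(J_\theta-Y)\ge0$. Therefore
\begin{equation}\label{calib}
\E[g(\delta)Y\mid h]\le\E[g(\delta)J_\theta\mid h],
\quad\text{with equality for constant }g.
\end{equation}

Consider a citizen of type $A$ in a short or long round at $h$. Let $\theta'_b$ and
$Y^b$ be the new target and the outcome if she adds ballot $b$. Given the counts of
the others, her belief is proportional to $p_A$ times the public posterior after those
counts. This is exactly the public posterior after one more ballot for $A$. It is also
proportional to $p_A/p_B$ times the public posterior after one more ballot for $B$. We
apply \eqref{calib} at the three records that she can bring about, with $g=1$, $g=p_A$
and $g=p_A/p_B$. Conditionally on $h$, this gives
\[
\E[p_AY^A]=\E[p_AJ_{\theta'_A}],\qquad
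\E[p_AY]\le\E[p_AJ_{\theta'}],\qquad
\E[p_AY^B]\le\E[p_AJ_{\theta'_B}].
\]
As $\theta'_A\le\theta'_B$, voting for $A$ is at least as good as voting for $B$. Its
gain is at least $\E[p_A(J_{\theta'_A}-J_{\theta'})\mid h]$.

The difference $J_{\theta'_A}-J_{\theta'}$ is non-negative. It equals one if
$D=\lfloor\theta x\rfloor$ and $\delta\in(\theta+w\gamma-w,\theta+w\gamma]$. For these
margins $|\delta-\theta|\le x^{-1/2}$, so for
$d\in\{\lfloor\theta x\rfloor,\lfloor\theta x\rfloor+1\}$,
\[
P_\delta(D=d)\gtrsim\min\{x,x^{-1/2}\}\ge\sigma L^{-4}.
\]
The first inequality follows from \eqref{llt} for large $x$, from $|d|\le1$ for
$x\le1$, and from compactness in between. By Lemma~\ref{L:shape}(a), the gain is
$\gtrsim w\cdot(q/\sigma)\cdot\sigma L^{-4}=cL$, which exceeds $c$. The argument for
type $B$ is symmetric, with $D=\lfloor\theta x\rfloor+1$.

\textit{Step 3: Decomposition of the loss.} We expand $R=\E[\delta(J_0-Y)]$ as a
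telescoping sum. Each short or long round contributes
$\E[\delta(J_\theta-J_{\theta'})\mid h]$, and the closing round contributes
$\E[\delta(J_\theta-Y)\mid h]$. Put
\[
\chi(h)=\min\{c,\ c^2/(q\sigma)\}.
\]
By \eqref{mart} and Lemma~\ref{L:shape}(a), a short or long round contributes
\[
\E[(\delta-\theta)(J_\theta-J_{\theta'})\mid h]\le w\,P(|\delta-\theta|\le w\mid h)
\lesssim w^2Lq/\sigma\preceq\chi(h).
\]
A closing round contributes at most $\min\{2c,4q\}$. We distinguish three cases.

\textbf{Case I:} \textit{It follows a short round, and $q\sigma<cL^8$.} Then
$2c\preceq\chi(h)$.

\textbf{Case II:} \textit{It follows $\lceil L^6\rceil$ short rounds, and
$q\sigma\ge cL^8$.} If $V$ ballots are cast in a short round, the new value $\sigma'$
satisfies $(\sigma'/\sigma)^2=1-V/(\sigma^{-2}+V)$. By \eqref{poisson} and Jensen's
inequality,
\[
\E\Big[\frac{V}{\sigma^{-2}+V}\Big]\ge\frac{x}{\sigma^{-2}+1+x}\ge\frac1{3L^4}.
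\]
So the expectation of $\sigma^2$ after $\lceil L^6\rceil$ short rounds, counted as zero
if fewer are held, is at most $e^{-L^2/3}$. This case requires $\sigma\ge c$, and hence
has probability at most $c^{10}$.

\textbf{Case III:} \textit{It follows a long round.} Condition on the record $h$ at the
start of the long round, and let $\theta,\sigma,q$ refer to $h$. By \eqref{tail}, the
event $F=\{|D/x-\delta|>\sigma/(4L)\}$ has probability at most
$2e^{1-L^2/4}\le c^{10}$. Let $H=\{|D/x-\theta|\le\sigma/(2L)\}$. Outside $F\cup H$,
the signs of $\delta-\theta'$ and $D/x-\theta$ agree. So outside $H$, the new value of
$q$ is at most the posterior probability of $F$. By Lemma~\ref{L:shape}(a),
$P(H)\le P(|\delta-\theta|\le\sigma/L)+P(F)\lesssim\sqrt c$. The expected contribution
is thus at most $2cP(H)+4P(F)\lesssim c^{3/2}$.

It remains to bound the expected sum of $\chi$ over the initial record, where
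$\chi\lesssim c^2$, and over the records that directly follow a short round.

\textit{Step 4: Short rounds do not overshoot.} Let a short round lead from $h$ to
$h'$, with new values $q'$ and $\sigma'$. We claim that
\begin{equation}\label{over}
\E[\chi(h')\mid h]\preceq\frac{c^{3/2}}{\max\{\sigma,\sqrt c\}}.
\end{equation}
The two intervals $\theta\pm[\sigma/(2L),\sigma/L]$ lie on opposite sides of $\theta'$.
So $q'$ is at least the smaller of their probabilities at $h'$. Let $\Lambda$ be either
interval. By Lemma~\ref{L:shape}(a), $P(\Lambda\mid h)\gtrsim q/L$. Let $P(v)$ and $Q(v)$
be the probabilities of the pair of counts $v$ given $h$, and given $h$ and
$\delta\in\Lambda$. By Bayes' rule and the convexity of $(a,b)\mapsto a^2/b$,
\[
\E\Big[\frac{P(\Lambda\mid h)}{P(\Lambda\mid h')}\,\Big|\,h\Big]
=\sum_v\frac{P(v)^2}{Q(v)}
\le\E\Big[\sum_v\frac{P_\delta(v)^2}{P_{\tilde\delta}(v)}\Big]
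\le\E\big[e^{Cx(\delta-\tilde\delta)^2}\big].
\]
Here $\delta$ has density $\rho$, and $\tilde\delta$ is drawn independently from $\rho$
conditioned on $\Lambda$. The last step holds because the corresponding sum for Poisson
laws with means $\mu$ and $\tilde\mu$ equals $e^{(\mu-\tilde\mu)^2/\tilde\mu}$. Since
$x=L^{-4}\sigma^{-2}$, the last expectation is $\lesssim1$ by Lemma~\ref{L:shape}(b).
Hence $\E[1/q'\mid h]\lesssim L/q\le L/\sqrt c$.

Next, $\sigma'<\sigma/L$ requires more than $(L^2-1)\sigma^{-2}$ ballots in the round.
By the exponential Markov inequality, this has probability at most
$e^{2x-(L^2-1)\sigma^{-2}}\le c^{10}$. Therefore
\[
\E[\chi(h')\mid h]\le\frac{c^2L}{\sigma}\,\E[1/q'\mid h]+c^{11}
\preceq\frac{c^{3/2}}\sigma.
\]
Together with $\chi\le c$, this proves \eqref{over}.

\textit{Step 5: Summation.} At the start of a short round, Lemma~\ref{L:shape}(b) shows
that with posterior probability at least $1/2$,
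\[
|\delta|\le|\theta|+L^2\sigma\preceq\max\{\sigma,\sqrt c\}.
\]
So the right-hand side of \eqref{over} is
$\preceq c^{3/2}\,\E[1/\max\{|\delta|,\sqrt c\}\mid h]$. There are at most
$\lceil L^6\rceil$ short rounds, and $\E[1/\max\{|\delta|,\sqrt c\}]\lesssim L$ because
$f$ is bounded. Taking expectations and summing over rounds yields $R\preceq c^{3/2}$.
\end{proof}

\end{document}
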